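\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A Short Proof of Partial Recovery\\ in the Markov Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markov Stochastic Block Model (MSBM), the communities of successive nodes form a Markov chain. Duchemin showed that the relaxed $K$-means algorithm then misclassifies a fraction of the nodes that is exponentially small in the signal-to-noise ratio (SNR). His proof is a reduction to a theorem of Giraud and Verzelen, which contains the difficulty.

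We give a short proof that does not use this theorem. It rests on one matrix identity and three Chernoff bounds, and it imports no result from random matrix theory. It also gives an explicit constant in the exponent and needs no upper bound on the density of the graph.
\end{abstract}

\section{Introduction}

The nodes of a large network can often be sorted into a few groups with similar patterns of connection. The Stochastic Block Model (SBM) is the usual setting in which to ask how well an algorithm finds these groups. When degrees are bounded some mistakes are unavoidable, and one looks for a \emph{partial recovery bound} on their proportion.

\medskip
{\bf Semidefinite programs for community detection.}
Gu\'edon and Vershynin \cite{GuV} obtained such bounds for semidefinite programs (SDPs) from Grothendieck's inequality. Fei and Chen \cite{FC} proved exponential decay in the SNR for assortative models, and sharp exponents are now known for some balanced assortative models \cite{GFL}. For a general connectivity matrix, Giraud and Verzelen \cite{GV} apply the Peng--Wei relaxation of $K$-means \cite{PW} to the rows of the adjacency matrix, and they too obtain exponential decay. Their objective is quadratic in the adjacency matrix. They expand it around the population means and control the signal, the linear noise and the quadratic noise separately.

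\medskip
{\bf Markovian communities.}
Duchemin \cite{Du} introduced the MSBM to describe growing networks. His main result, \cite[Theorem~1]{Du}, is an exponential bound for the algorithm of \cite{GV} in this model. He shows that all communities have linear size, using a Bernstein inequality for Markov chains, and then invokes \cite[Theorem~2]{GV}. A complete proof along this route therefore includes the analysis of \cite[Sections~5 and~7]{GV}. We know of no other proof.

\medskip
{\bf Contributions.}
We prove \cite[Theorem~1]{Du} in full, for the same algorithm and with one hypothesis fewer. The only probability inequalities taken as known are those of Markov, Chebyshev and Azuma--Hoeffding. Three observations shorten the argument.
\begin{itemize}
\item If the objective is expanded around the \emph{empirical} community means, the noise enters only through one operator norm and through a scalar \emph{margin} for each node and each competing community.
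\item The random part of a sum of margins is a sum of functions of single rows of the adjacency matrix. An edge lies in only two rows, so the Cauchy--Schwarz inequality lets us treat the rows as independent, at the cost of a factor $2$ in the exponent. One Chernoff bound then handles the linear and quadratic fluctuations together.
\item If $d$ is the scale of the degrees, the operator norm only has to be $o(d)$. The sharp order $\sqrt d$ is not needed, and $O(d^{3/4})$ can be proved in a few lines.
\end{itemize}

\medskip
{\bf Related literature.}
Several ingredients are borrowed. Margins measured from empirical means appear in the proximity condition of Kumar and Kannan \cite{KK}. Li, Li, Ling, Strohmer and Wei \cite{LLLSW} use such a condition to prove that the Peng--Wei relaxation is exact; our Lemma~\ref{lem:sdp} is a primal inequality in the same spirit, which tolerates nodes with bad margins. From \cite{FC,GV} we take the union bound over sets of nodes, the trace bound for the noise orthogonal to the communities, the use of the entrywise constraint to pay for nodes of high degree, and the rounding argument. Deleting nodes of high degree is classical \cite{FO}. Our operator norm estimate is a crude form of the converse to the expander mixing lemma of Bilu and Linial \cite{BL}. The inequality that decouples the rows is a case of Finner's inequality \cite{Fi}; see \cite{GLSS} for related tail bounds and \cite{DJW} for their use in another problem on the SBM. The martingale treatment of the Markov chain is that of \cite{GO}. We prove each of these ingredients in the form that we need.

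\medskip
{\bf Outline.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the theorem and the steps of its proof. The algorithm and the complete proofs are in the Appendix.

\medskip
{\bf Notations.}
We write $[n]=\{1,\dots,n\}$. For a vector or a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the entrywise norms and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The operator norm is $\|\cdot\|_{\op}$, and $A_i$ is the $i$-th row of a matrix $A$. The all-ones vector is $\one$, and $\one_U$ is the indicator of a set or an event $U$.

\section{Model}\label{sec:model}

{\bf The Markov Stochastic Block Model.}
Fix $K\ge2$ and a symmetric matrix $Q_0\in[0,1]^{K\times K}$. Let $Q=\alpha_nQ_0$ with $\alpha_n\in(0,1)$. Each node $i\in[n]$ has a hidden community $C_i\in[K]$, and we set $G_k=\{i:C_i=k\}$. We observe a symmetric adjacency matrix $X$ with zero diagonal. Given the communities, its entries $X_{ij}$, $i<j$, are independent Bernoulli variables with means $Q_{C_i,C_j}$.

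\smallskip
\underline{Assumption A1.} The sequence $(C_i)$ is a positive recurrent (that is, irreducible) Markov chain on $[K]$ with transition matrix $P$, started from its stationary law $\pi$.

\smallskip
\underline{Assumption A2.} The columns of $Q_0$ are distinct, so that $D^2:=\min_{k\ne l}\|(Q_0)_{:,k}-(Q_0)_{:,l}\|_2^2>0$.

\smallskip
We put $L=\|Q_0\|_\infty$ and $\pi_m=\min_k\pi(k)$. Both are positive.

\medskip
{\bf Error measure.}
Let $\hat G=(\hat G_1,\dots,\hat G_K)$ be the output of the algorithm of \cite{GV}, recalled in Appendix~\ref{sec:algo}. Its error is
\[
\err(\hat G,G)=\min_{\sigma}\frac1{2n}\sum_{k=1}^K|\hat G_k\,\triangle\,G_{\sigma(k)}|,
\]
where $\sigma$ ranges over the permutations of $[K]$. This is the fraction of wrongly labelled nodes under the best matching of the labels.

\section{Theoretical results}\label{sec:results}

\subsection{Partial recovery bound for the MSBM}

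As in \cite{Du}, the SNR is
\[
S^2=\frac{n\alpha_n\pi_mD^2}{L}.
\]

\begin{thrm}\label{thm:main}
Under Assumptions A1 and A2, there are constants $a=a(\pi,Q_0)>0$ and $b=b(\pi,P,K)>0$ such that, whenever $n\alpha_n>a$, with probability at least $1-b/n^2$,
\[
\err(\hat G,G)\le e^{-cS^2},\qquad\text{where } c=1/5000 .
\]
On the same event, $-\log\err(\hat G,G)=\Omega(n\alpha_n)$.
\end{thrm}

This is \cite[Theorem~1]{Du}, with the same dependence of the constants on the parameters. The hypothesis $\alpha_n\log n\le 1/L$ made there is not needed, so one argument covers every regime from bounded expected degrees to dense graphs. We have not optimized $c$.

\subsection{Main steps of the proof}

The Markov chain only serves to ensure that each community has at least $n\pi_m/2$ nodes. Once the communities are fixed, we proceed as follows.
\begin{itemize}
\item[$i)$] {\bf Expanding the objective.} Up to an operator norm term, a feasible matrix loses the margin of node $i$ for each unit of mass that it moves from $i$ to another community (Lemma~\ref{lem:sdp}).
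\item[$ii)$] {\bf Trimming.} Deleting the nodes of high degree barely changes the objective, and it makes the operator norm term negligible (Lemma~\ref{lem:trim}).
\item[$iii)$] {\bf Counting bad margins.} All but an exponentially small fraction of the nodes have large margins (Lemma~\ref{lem:margin}).
\end{itemize}
Hence the solution of the SDP puts an exponentially small fraction of its mass between communities, and the rounding step makes few mistakes.

\section{Conclusion}

The partial recovery bound for the MSBM has a short elementary proof, which applies to any community assignment with groups of linear size. The proof uses the fact that $K$, $\pi$ and $Q_0$ do not depend on $n$, which is part of the model. It does not give the closed formula for $a$ that the appendix of \cite{Du} derives from \cite{GV}, nor the more general result of \cite{GV}, in which $K$ may grow with $n$. Whether the same method reaches that setting is a natural question.

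\clearpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\noindent{\bf Guidelines for the Appendix}

\smallskip
\noindent\underline{Section~\ref{sec:algo}: Algorithm.} We define the estimator $\hat G$.

\smallskip
\noindent\underline{Section~\ref{sec:proofs}: Proofs.} We reduce Theorem~\ref{thm:main} to fixed communities, deduce that case from three lemmas, and then prove the lemmas.

\section{Clustering Algorithm}\label{sec:algo}

For $\beta>0$, let
\[
\mathcal C_\beta=\{B\in\mathbb R^{n\times n}:\ B\text{ symmetric positive semidefinite},\ \Tr B=K,\ B\one=\one,\ 0\le B_{ij}\le\beta\}.
\]
The algorithm of \cite{GV}, as used in \cite{Du}, has three steps.
\begin{enumerate}
\item Compute the density $d_X=\one^\top X\one/(n(n-1))$ and set $\hat\beta=\min(K^3e^{2nd_X}/n,\,1)$.
\item Take a maximizer $\hat B$ of $\langle X^2,B\rangle$ over $B\in\mathcal C_{\hat\beta}$.
\item Choose rows $r_1,\dots,r_K$ of $\hat B$ and labels $\hat C_i\in[K]$ whose $K$-medoids cost $\sum_i\|\hat B_i-r_{\hat C_i}\|_1$ is at most $7$ times the smallest possible cost (see \cite{CGTS}). Return $\hat G_k=\{i:\hat C_i=k\}$.
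\end{enumerate}
Our bound holds for all admissible choices in steps 2 and 3.

\medskip
{\bf Remark.} The display defining $\mathcal C_\beta$ in \cite{Du} omits the words ``positive semidefinite''. This constraint is part of the SDP of \cite[Section~2]{GV}, to which \cite[Theorem~1]{Du} refers.

\section{Proofs}\label{sec:proofs}

Throughout, we set
\[
p=\alpha_nL,\qquad d=np,\qquad m=\min_k|G_k|,\qquad \kappa=S^2/2000 .
\]

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following statement for fixed communities, proved in Section~\ref{sec:fixed}.

\begin{prpstn}\label{prop:fixed}
There is $d_0=d_0(\pi,Q_0)$ with the following property. If $d\ge d_0$ and the communities are deterministic with $m\ge n\pi_m/2$, then $\err(\hat G,G)\le e^{-S^2/5000}$ with probability at least $1-K^2/n^2$.
\end{prpstn}

By irreducibility, the kernel of $I-P$ consists of the constant functions, so its range consists of all functions with $\pi$-mean zero. For each $k$, choose $\phi_k$ with $\phi_k-P\phi_k=\one_{\{k\}}-\pi(k)$, and let $\omega=\max_k(\max\phi_k-\min\phi_k)$. Then
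\[
|G_k|-n\pi(k)=\sum_{i=2}^n\big[\phi_k(C_i)-P\phi_k(C_{i-1})\big]+\big[\phi_k(C_1)-P\phi_k(C_n)\big].
\]
Each bracket is at most $\omega$ in absolute value, and the sum over $i$ is a martingale. By the Azuma--Hoeffding inequality, this sum is at most $-t$ with probability at most $e^{-t^2/(2n\omega^2)}$. For $n\ge4\omega/\pi_m$, the choice $t=n\pi_m/4$ gives
\[
\PP(m<n\pi_m/2)\le K\exp\big(-n\pi_m^2/(32\omega^2)\big).
\]
Hence $\PP(m<n\pi_m/2)\le b_0/n^2$ for all $n$, for some $b_0=b_0(\pi,P,K)$. Conditioning on the communities and applying Proposition~\ref{prop:fixed} proves the theorem with $a=d_0/L$ and $b=b_0+K^2$.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{sec:fixed}

{\bf Conventions.} From now on the communities are fixed, $m\ge n\pi_m/2$, and $d$ is large in terms of $(\pi,Q_0)$. Then $n\ge d$ is large too. Constants in $O(\cdot)$ depend only on $(\pi,Q_0)$. The symbol $o(\cdot)$ refers to $d\to\infty$, with a rate that depends only on $(\pi,Q_0)$. In particular both are uniform in $n$, in the communities, and in any nodes or sets of nodes involved. Since $D^2\le KL^2$ and $\pi_m\le1/K$, the ratio
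\[
S^2/d=\pi_mD^2/L^2\quad\text{is a fixed number in }(0,1].
\]

Let $u_k=\one_{G_k}/|G_k|$, and let $B^*=\sum_k\one_{G_k}u_k^\top$ be the orthogonal projection onto the vectors that are constant on each community. It belongs to $\mathcal C_\beta$ when $\beta\ge1/m$. Let $\Theta_{ij}=Q_{C_i,C_j}$ for all $i,j$, including $i=j$.

Call a node \emph{heavy} if its degree exceeds $100d$. Let $J$ be the diagonal matrix with $J_{ii}=0$ if $i$ is heavy and $J_{ii}=1$ otherwise, and put
\[
Y=JXJ,\qquad T=\|X^2-Y^2\|_1,\qquad \mu_k=\Theta u_k,\qquad \hat\mu_k=Yu_k .
\]
Thus $\hat\mu_k$ is the mean of the rows of $Y$ over $G_k$. The \emph{margin} of $i\in G_k$ against community $l$, and the mass that a matrix $B$ puts between communities, are
\[
\gamma_{i,l}=\tfrac12\|\hat\mu_l-\hat\mu_k\|_2^2-2\langle Y_i-\hat\mu_k,\hat\mu_l-\hat\mu_k\rangle,
\qquad
\delta(B)=\sum_{i,j:\,C_i\ne C_j}B_{ij}.
\]

\begin{lmm}\label{lem:sdp}
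For every $\beta$ and every $B\in\mathcal C_\beta$,
\[
\langle Y^2,B^*-B\rangle\ge\sum_{i,j:\,C_i\ne C_j}B_{ij}\gamma_{i,C_j}-\|Y-\Theta\|_{\op}^2\,\frac{\delta(B)}m
\qquad\text{and}\qquad
\|B-B^*\|_2^2\le\frac{2\delta(B)}m .
\]
\end{lmm}

\begin{lmm}\label{lem:trim}
With probability at least $1-2/n^2$,
\begin{equation}\label{eq:trim}
T=O(ne^{-6d}),\qquad \|Y-\Theta\|_{\op}=O(d^{3/4}),\qquad 1/m\le\hat\beta\le K^3e^{4d}/n .
\end{equation}
\end{lmm}

\begin{lmm}\label{lem:margin}
Outside an event of probability at most $K(K-1)/n^2$, the bounds \eqref{eq:trim} imply the following. All margins are $O(pd)$, and all but $O(ne^{-\kappa})$ nodes $i$ satisfy $\gamma_{i,l}\ge pS^2/25$ for every $l\ne C_i$.
\end{lmm}

Assume the conclusions of Lemmas~\ref{lem:trim} and~\ref{lem:margin}. They hold together with probability at least $1-K^2/n^2$.

\medskip
\underline{\bf I. The solution of the SDP.}
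The matrix $B^*$ is feasible, so $\langle X^2,B^*-\hat B\rangle\le0$. Since $X^2-Y^2$ and $B^*$ have nonnegative entries,
\[
\langle Y^2,B^*-\hat B\rangle\le\langle X^2-Y^2,\hat B-B^*\rangle\le\hat\beta T=O(e^{-2d}).
\]
On the other hand, each row of $\hat B$ has total mass $1$, so the three lemmas give
\[
\langle Y^2,B^*-\hat B\rangle\ge\Big(\frac{pS^2}{25}-O\Big(\frac{d^{3/2}}n\Big)\Big)\delta(\hat B)-O(pd\cdot ne^{-\kappa}).
\]
Here $pS^2$ is a fixed positive multiple of $pd=d^2/n$, and $\kappa\le d$. Comparing the two displays yields $\delta(\hat B)=O(ne^{-\kappa})$. By the second part of Lemma~\ref{lem:sdp},
\[
\varepsilon:=\|\hat B-B^*\|_1\le n\|\hat B-B^*\|_2=O(ne^{-\kappa/2}).
\]

\underline{\bf II. Rounding.}
The rows of $B^*$ are equal within a community, and they are at $\ell_1$ distance $2$ across communities. In each community, take as medoid a row $\hat B_i$ that minimizes $\|\hat B_i-B_i^*\|_1$. With the true labels, this choice costs at most $2\varepsilon$. The output of step 3 therefore costs at most $14\varepsilon$, and
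\[
\sum_i\|r_{\hat C_i}-B^*_i\|_1\le15\varepsilon .
\]
Discard the nodes with $\|r_{\hat C_i}-B_i^*\|_1\ge1$. There are at most $15\varepsilon<m$ of them, so every community keeps a node. By the triangle inequality, remaining nodes from different communities have different estimated labels. The $K$ communities thus use $K$ disjoint nonempty sets of labels in $[K]$, and each of these sets is a singleton. Up to a permutation, every remaining node is correctly labelled. For large $d$ we conclude that
\[
\err(\hat G,G)\le15\varepsilon/n=O(e^{-S^2/4000})\le e^{-S^2/5000}.
\]
This proves the proposition.\qed

\medskip
{\bf Remark.} The same proof applies if $\hat\beta$ is replaced by any $\beta\in[1/m,\,K^3e^{4d}/n]$.

\subsection{Proof of Lemma~\ref{lem:sdp}}

Write $Y=\bar Y+Z$, where $\bar Y=B^*Y$ has rows $\bar Y_i=\hat\mu_{C_i}$. As $Y^2=YY^\top$,
\[
\langle Y^2,B^*\rangle=\sum_i\|\bar Y_i\|_2^2,\qquad
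\langle Y^2,B\rangle=\sum_{i,j}B_{ij}\big(\langle\bar Y_i,\bar Y_j\rangle+2\langle Z_i,\bar Y_j\rangle\big)+\langle ZZ^\top,B\rangle .
\]
The rows and columns of $B$ sum to $1$. Also $\sum_i\langle Z_i,\bar Y_i\rangle=0$, because the rows of $Z$ sum to zero over each community. Subtracting therefore gives the identity
\[
\langle Y^2,B^*-B\rangle=\sum_{i,j}B_{ij}\Big[\tfrac12\|\bar Y_j-\bar Y_i\|_2^2-2\langle Z_i,\bar Y_j-\bar Y_i\rangle\Big]-\langle ZZ^\top,B\rangle .
\]
The bracket is $\gamma_{i,C_j}$, and it vanishes if $C_i=C_j$. Since $B^*\Theta=\Theta$, we have $Z=(I-B^*)(Y-\Theta)$, and so $ZZ^\top\preceq\|Y-\Theta\|_{\op}^2(I-B^*)$. As $B$ is positive semidefinite, the first claim follows from
\[
\langle I-B^*,B\rangle=K-\langle B^*,B\rangle=\sum_k\frac1{|G_k|}\sum_{i\in G_k}\sum_{j\notin G_k}B_{ij}\le\frac{\delta(B)}m .
\]
Finally, $B$ is stochastic and positive semidefinite, so its eigenvalues lie in $[0,1]$ and $\|B\|_2^2\le\Tr B=K$. Hence $\|B-B^*\|_2^2\le2K-2\langle B^*,B\rangle\le2\delta(B)/m$.\qed

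\subsection{Proof of Lemma~\ref{lem:trim}}

Let $\ell(s)=\log(en/s)$. For $1\le s\le n$ we have $\ell(s)\ge1$, $\binom ns\le e^{s\ell(s)}$ and $s\ell(s)\ge\log n$. Thus, for events $\mathcal E_U$ indexed by nonempty sets $U\subset[n]$,
\begin{equation}\label{eq:union}
\PP(\mathcal E_U)\le e^{-4|U|\ell(|U|)}\ \text{ for all }U
\quad\Longrightarrow\quad
\PP\Big(\bigcup_U\mathcal E_U\Big)\le\sum_{s=1}^ne^{-3s\ell(s)}\le\frac1{n^2}.
\end{equation}

\underline{\bf I. Heavy nodes.}
Let $|U|=s$, and let $e_U$ be the number of edges that meet $U$. It is a sum of independent Bernoulli variables and $\E e_U\le sd$, so $\E\exp(e_U)\le e^{2sd}$. By Markov's inequality and \eqref{eq:union}, with probability at least $1-n^{-2}$ every $U$ satisfies $e_U\le s(2d+4\ell(s))$. The degrees in $U$ sum to at most $2e_U$, so for every $s$ the $s$-th largest degree is at most $4d+8\ell(s)$.

If this degree exceeds $100d$, then $\ell(s)>12d$. In that case $s<ne^{1-12d}$ and the degree is at most $9\ell(s)$. So there are at most $ne^{1-12d}$ heavy nodes and, since $\ell(s)^2=O(\sqrt{n/s})$,
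\[
\sum_{i\text{ heavy}}\deg(i)^2\le81\sum_{s<ne^{1-12d}}\ell(s)^2=O(ne^{-6d}).
\]
Now $T$ counts the walks of length two that visit a heavy node. Charge each such walk to one of its nodes of largest degree. A heavy node $i$ is charged at most $\deg(i)^2$ times for each of the three positions in the walk. Hence $T=O(ne^{-6d})$.

\medskip
\underline{\bf II. Discrepancy.}
Let $W=X-\E X$. We claim that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:disc}
f^\top Wg\le9\sqrt d\,(\|f\|_1+\|g\|_1)\qquad\text{for all }f,g\in\{-1,0,1\}^n .
\end{equation}
Suppose that $f$ and $g$ are supported in a set $U$ of size $s$, and write $\ell=\ell(s)$. Then $f^\top Wg$ is a combination of at most $s^2/2$ independent entries $W_{ij}$, with coefficients in $[-2,2]$. Each entry satisfies $\log\E e^{tW_{ij}}\le p(e^t-1-t)\le pt^2e^{|t|}/2$. Take $\lambda=\ell/\sqrt d$. Using $s/n=e^{1-\ell}$ and $d\ge16$, we get
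\[
\log\E e^{\lambda f^\top Wg}\le s^2p\lambda^2e^{2\lambda}\le s\ell^2e^{1-\ell/2}\le2s\ell .
\]
So $\PP(f^\top Wg>9\sqrt d\,s)\le e^{-7s\ell}$. There are $9^s\le e^{3s\ell}$ pairs $(f,g)$ supported in $U$, so \eqref{eq:union} applies. Taking for $U$ the union of the two supports gives \eqref{eq:disc}.

\medskip
\underline{\bf III. Operator norm.}
The matrix $A=JWJ$ also satisfies \eqref{eq:disc}, and its rows and columns have $\ell_1$ norm at most $101d$. Given unit vectors $x,y$ and $t>0$, define $f^t_i=\mathrm{sign}(x_i)\one_{|x_i|>t}$, and define $g^t$ from $y$ in the same way. Then
\[
x^\top Ay=\int_0^\infty\!\!\int_0^\infty(f^t)^\top Ag^{t'}\,\mathrm dt\,\mathrm dt',
\qquad
\int_0^\infty t\|f^t\|_1\,\mathrm dt=\int_0^\infty t\|g^t\|_1\,\mathrm dt=\frac12 .
\]
Let $\rho=d^{1/4}$. Bound the integrand by $101d\|f^t\|_1$ where $t'<t/\rho$, and by $101d\|g^{t'}\|_1$ where $t<t'/\rho$. In the remaining region we have $t'\le\rho t$ and $t\le\rho t'$, and we use \eqref{eq:disc}. This gives
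\[
\|A\|_{\op}\le101d/\rho+9\sqrt d\,\rho=110\,d^{3/4}.
\]
The entries of $Y-\Theta-A=J(\E X)J-\Theta$ are at most $p$ in absolute value, and they vanish outside the diagonal and the heavy rows and columns. The squared Frobenius norm of this matrix is thus at most $p^2(n+2n^2e^{1-12d})=O(d)$. Therefore $\|Y-\Theta\|_{\op}=O(d^{3/4})$.

\medskip
\underline{\bf IV. The value of $\hat\beta$.}
The mean of $nd_X=\one^\top X\one/(n-1)$ is at most $d$. Since some entry of $Q$ equals $p$, this mean is at least $pm(m-1)/n\ge\pi_m^2d/8$. By \eqref{eq:disc} with $f=\pm\one$ and $g=\one$, the variable $nd_X$ is within $O(\sqrt d)$ of its mean. For large $d$ we obtain $2/\pi_m\le e^{2nd_X}\le e^{4d}$, which gives both bounds on $\hat\beta$.\qed

\subsection{Proof of Lemma~\ref{lem:margin}}

We need the following case of Finner's inequality \cite{Fi}. If each $F_j\ge0$ is a function of the row $X_j$, then
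\begin{equation}\label{eq:finner}
\E\prod_{j=1}^nF_j\le\prod_{j=1}^n\big(\E F_j^2\big)^{1/2}.
\end{equation}
Indeed, the variable $X_{ij}$ enters only $F_i$ and $F_j$. Replace these two functions by their $L^2$ norms with respect to $X_{ij}$. The right side is unchanged and, by the Cauchy--Schwarz inequality, the left side does not decrease. After this has been done for every pair $i<j$, all the functions are constant and the two sides are equal.

\medskip
\underline{\bf I. The random part of the margin.}
Fix $k\ne l$ and put
\[
h=\frac{u_l-u_k}p,\qquad v=\Theta h=\frac{\mu_l-\mu_k}p,\qquad V=p\|v\|_2^2,\qquad \tau=\langle\mu_k,v\rangle .
\]
The entries of $\mu_k$ and $\mu_l$ lie in $[0,p]$, so
\[
\|h\|_\infty\le\frac2{\pi_md},\qquad\|v\|_\infty\le1,\qquad|\tau|\le d,\qquad \frac{S^2}2\le\frac{pmD^2}{L^2}\le V\le d .
\]
Suppose that \eqref{eq:trim} holds. Then $\|\hat\mu_k-\mu_k\|_2=O(d^{3/4}/\sqrt n)$, while $\|\mu_k\|_2\le d/\sqrt n$, and likewise for $l$. So inner products of empirical means differ from those of the true means by $o(pd)$. Since $\langle Y_i,\hat\mu_l-\hat\mu_k\rangle=p(Y^2h)_i$, it follows that
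\begin{equation}\label{eq:margin}
\gamma_{i,l}/p=V/2-2\big((Y^2h)_i-\tau\big)+o(d)\qquad\text{for all }i\in G_k .
\end{equation}
As $|(Y^2h)_i|\le(100d)^2\|h\|_\infty=O(d)$, all these margins are $O(pd)$.

Let $w=JXh$. The integer matrices $Y^2\le XJX\le X^2$ are ordered entrywise, so all three agree outside at most $T$ rows. Hence $(Y^2h)_i=(Xw)_i$ for all but $T=O(ne^{-\kappa})$ nodes. We show below, without conditioning on \eqref{eq:trim}, that with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:count}
\big|\{i\in G_k:(Xw)_i\ge\tau+V/5\}\big|\le ne^{-\kappa}.
\end{equation}
For every $i\in G_k$ outside these two exceptional sets, \eqref{eq:margin} gives $\gamma_{i,l}/p\ge V/10-o(d)\ge S^2/25$. A union bound over the pairs $(k,l)$ then proves the lemma.

\medskip
\underline{\bf II. The contribution of one row.}
Let $s=\lceil ne^{-\kappa}\rceil$, fix $U\subset G_k$ of size $s$, and let $N_j=\sum_{i\in U}X_{ij}$. Then
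\[
\sum_{i\in U}(Xw)_i=\sum_{j=1}^nN_jw_j .
\]
Both $N_j$ and $w_j=\one_{\deg(j)\le100d}\,(Xh)_j$ are functions of the row $X_j$, and $|w_j|\le R:=200/\pi_m$. Let $\lambda=1/10$. Taylor's formula for $y\mapsto y^{N_j}$ at $y=1$, evaluated at $y=e^{\lambda w_j}\in(0,e^R]$, gives
\begin{equation}\label{eq:taylor}
e^{\lambda N_jw_j}\le1+N_j(e^{\lambda w_j}-1)+N_j(N_j-1)e^{RN_j}.
\end{equation}

For the last term, expand $N_j(N_j-1)$ over ordered pairs of distinct nodes of $U$. Since $(s-1)p\le de^{-\kappa}=o(1)$,
\[
\E\big[N_j(N_j-1)e^{RN_j}\big]\le s(s-1)p^2e^{2R}(1+pe^R)^{s-1}=o(sp).
\]

The middle term vanishes almost surely if $\mu_k(j)=0$. Otherwise, take $i\in U\setminus\{j\}$ and condition on the event $X_{ij}=1$, which has probability $\mu_k(j)$. The conditional mean of $(Xh)_j$ is within $2\|h\|_\infty=O(1/d)$ of $v_j$, and its conditional variance is at most $d\|h\|_\infty^2=O(1/d)$. The degree of $j$ has conditional mean at most $d+1$ and variance at most $d$, so by Chebyshev's inequality $j$ is heavy with conditional probability $O(1/d)$. Since $|w_j-v_j|\le|(Xh)_j-v_j|+\one_{j\text{ heavy}}$, and the exponential is Lipschitz on $[-R,R]$,
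\[
\E\big[e^{\lambda w_j}\,\big|\,X_{ij}=1\big]=e^{\lambda v_j}+o(1).
\]
Sum over $i$, and use $\mu_k(j)\le p$ together with $e^x-1\le x+x^2$ for $|x|\le1$. This yields
\begin{align*}
\E\big[N_j(e^{\lambda w_j}-1)\big]&=(s-\one_{j\in U})\,\mu_k(j)\,\big(e^{\lambda v_j}-1+o(1)\big)\\
&\le s\lambda\mu_k(j)v_j+s\lambda^2pv_j^2+p\one_{j\in U}+o(sp).
\end{align*}
Now take expectations in \eqref{eq:taylor}, use $\log z\le z-1$ and sum over $j$. As $p\le1=o(d)$, we obtain
\begin{equation}\label{eq:mgf}
\sum_{j=1}^n\log\E e^{\lambda N_jw_j}\le s\big(\lambda\tau+\lambda^2V+o(d)\big).
\end{equation}

\underline{\bf III. Conclusion.}
Apply Markov's inequality, then \eqref{eq:finner} with $F_j=e^{\lambda N_jw_j/2}$, and then \eqref{eq:mgf}:
\[
\PP\Big(\sum_{i\in U}(Xw)_i\ge s(\tau+V/5)\Big)
\le\exp\Big(\frac s2\Big(\lambda^2V-\frac{\lambda V}5+o(d)\Big)\Big)
=\exp\Big(-s\Big(\frac V{200}-o(d)\Big)\Big).
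\]
We have $V/200\ge S^2/400$, whereas $4\ell(s)\le4+4\kappa=4+S^2/500$. Since $S^2$ is a fixed positive multiple of $d$, this probability is at most $e^{-4s\ell(s)}$ for large $d$. By \eqref{eq:union}, with probability at least $1-n^{-2}$ the event occurs for no set $U\subset G_k$ of size $s$. The set in \eqref{eq:count} then has at most $s-1\le ne^{-\kappa}$ elements, as required.\qed

\end{document}
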